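# Stability of diagonal Barzilai–Borwein metrics in variable metric variance reduced gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai–Borwein (BB) method minimizes every strictly convex quadratic without a line search. We ask whether this property survives when each coordinate has its own stepsize in a BB safeguard interval, as in the VM-SVRG method of Yu, Liu, Dai and Sun. Let $m$ be the maximal number of inner iterations and $b<m$ the mini-batch size. On quadratics with exact gradient estimates, we prove linear convergence for every condition number, provided that the shape of the metric changes slowly on average. This gives global convergence for scalar stepsizes and local convergence for VM-SVRG. Global convergence of VM-SVRG fails: for every $\sigma>0$ and all large $m$, it diverges in expectation on a two-dimensional quadratic with condition number $(1+\sigma)m/b$. The threshold $m/b$ is sharp. Global convergence is restored if the weight on the previous metric, divided by the squared norm of the gradient difference, tends to infinity. No bounded ratio suffices.

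2020 *Mathematics Subject Classification.* Primary: 90C20; Secondary: 65K05, 90C06.

*Key words and phrases.* Barzilai–Borwein method, diagonal metric, variance reduction, linear convergence, stability threshold.

## 1. Introduction

Consider the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

with smooth $f_i$ and convex $R$. A standard solver is the proximal stochastic variance reduced gradient (SVRG) method [13]. To avoid tuning, Tan et al. [12] computed the SVRG stepsize by the Barzilai–Borwein (BB) formula [2]. Park et al. [10] replaced the BB stepsize by a diagonal matrix, fitted to the secant equation and clipped to an interval of BB stepsizes. Yu, Liu, Dai and Sun combined the two ideas in [16] and in their VM-SVRG method [17].

The BB method is known for converging on every strictly convex quadratic even though some of its steps greatly increase the objective. Raydan [11] proved this, and Dai and Liao [6] obtained an R-linear rate. The theory covers delayed and alternating stepsizes [4, 7], stepsizes between the two BB values [5], a fixed preconditioner [9] and Hilbert spaces [1]. Recently, Yang and Yuan found the sharp asymptotic rate [14] and a Lyapunov function [15]. In all these results the iteration matrices commute. A varying diagonal metric destroys this structure.

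The convergence theorems for diagonal BB metrics avoid the difficulty by controlling long steps. Park et al. [10] use a line search. The analyses in [16, 17], and the recent one of Li and Yuan [8] for other diagonal secant updates, bound the steps in terms of a Lipschitz constant $L_\Omega$. This can remove the diagonal structure altogether. The theorems of [17] take $m=\lfloor n/b\rfloor$ and need all entries of the metric to be at most $b^{3/2}/(3L_\Omega n)$. The safeguard interval, however, lies above $2b^2/(L_\Omega n)$. The hypothesis therefore holds only when an additional cap makes all entries equal.

We ask whether *the BB safeguard alone makes a diagonal metric stable on quadratics, as it does a scalar stepsize*. To our knowledge, this question has not been studied. Let $\kappa$ be the condition number, $y_k$ the gradient difference and $\omega_k$ the weight on the previous metric. The answer has three parts.

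- The convergence theory of the BB method extends to varying, noncommuting metrics, with dimension-free constants. In particular, VM-SVRG converges locally for every $\kappa$, with no line search or cap (Theorems 3.2 and 3.4).
- VM-SVRG converges globally if $\kappa<m/b$. For large $m$ it can diverge at $\kappa=(1+\sigma)m/b$, although the gradient estimates have zero variance and every scalar choice from the safeguard interval converges (Theorem 4.5).
- The weights $\omega_k=\beta_k\|y_k\|_2^2$, with $\beta_k$ positive and nondecreasing, give global convergence for all $m>b$ and all $\kappa$ if and only if $\beta_k\to\infty$ (Corollary 4.6).

Section 2 recalls the method. Section 3 proves the convergence results, and Section 4 constructs the divergent example. Section 5 concludes.

## 2. The VM-SVRG method

Write $\|z\|_M=\sqrt{z^TMz}$, and let $\|\cdot\|$ denote the Euclidean or spectral norm. For consecutive outer iterates, put $s_k=\tilde w_k-\tilde w_{k-1}$ and $y_k=\nabla F(\tilde w_k)-\nabla F(\tilde w_{k-1})$. The safeguard interval of [17] has endpoints

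$$\underline\alpha_k=\theta\frac{\|s_k\|}{\|y_k\|},\qquad \overline\alpha_k=\theta\frac{s_k^Ts_k}{|s_k^Ty_k|},\qquad\text{where }\theta=\frac{2b}m.\tag{2}$$

With $\pi_k$ the projection onto $[\underline\alpha_k,\overline\alpha_k]$, the metric $U_k=\mathrm{Diag}(u_k)$ is given by

$$u_k^{(i)}=\pi_k\big(\hat u_k^{(i)}\big),\qquad \hat u_k^{(i)}=\frac{s_k^{(i)}y_k^{(i)}+\omega_ku_{k-1}^{(i)}}{(y_k^{(i)})^2+\omega_k}.\tag{3}$$

The weight $\omega_k>0$ is constant in [17]; we allow it to vary. If $s_k=0$, we keep $U_k=U_{k-1}$.

---

**Algorithm 1** VM-SVRG with weights $\omega_k$

**Input:** $m$, $b$, a point $\tilde w_0$ and a diagonal matrix $U_0\succ0$.

For $k=0,1,\ldots$:

1. Evaluate $\nabla F(\tilde w_k)$ and put $w_0^k=\tilde w_k$. Draw $t_k$ uniformly from $\{1,\ldots,m\}$, independently of the past.
2. For $t=0,\ldots,t_k-1$, draw a uniform mini-batch $I_t$ of size $b$ and compute
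$$v_t^k=\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t^k)-\nabla f_i(\tilde w_k)\big)+\nabla F(\tilde w_k),$$
$$w_{t+1}^k=\arg\min_w\Big\{(v_t^k)^Tw+\tfrac12\|w-w_t^k\|^2_{U_k^{-1}}+R(w)\Big\}.$$
3. Put $\tilde w_{k+1}=w^k_{t_k}$ and obtain $U_{k+1}$ from (3).

---

We call an outer iteration an *epoch*. We also treat the variant $t_k\equiv m$, which is used in [17, Section 3.2]. In [17] the endpoints (2) are further projected onto a fixed interval chosen by the user. We return to that projection in Section 4.3.

## 3. Convergence analysis

We work in the classical setting of BB theory.

**Assumption 1.** *We have $R\equiv0$ and $f_i(w)=\frac12w^TAw-a_i^Tw$, where $A$ is symmetric with extreme eigenvalues $0<\mu\le L$.*

**Assumption 2.** *We have $m>b$ and $(\theta/L)\mathbb I\preceq U_0\preceq(\theta/\mu)\mathbb I$.*

Let $\kappa=L/\mu$ and let $w_*$ minimize $F$. Assumption 1 gives $v_t^k=\nabla F(w_t^k)$, so

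$$\tilde w_{k+1}-w_*=(\mathbb I-U_kA)^{t_k}(\tilde w_k-w_*).\tag{4}$$

Call a sequence of diagonal metrics *admissible* if the entries of $U_k$ lie in $[\underline\alpha_k,\overline\alpha_k]$ when $s_k\ne0$, and $U_k=U_{k-1}$ otherwise. Since $y_k=As_k$, every admissible sequence satisfies

$$(\theta/L)\mathbb I\preceq U_k\preceq(\theta/\mu)\mathbb I.\tag{5}$$

The condition on $U_0$ is only a convenience: without it, (5) holds from the first $k$ with $s_k\ne0$.

If $\kappa<m/b$, the spectrum of $U_kA$ lies in $[\theta/\kappa,\theta\kappa]\subset(0,2)$. Every inner step is then a uniform contraction in $\|\cdot\|_A$. Our interest is in larger $\kappa$.

### 3.1. Linear convergence with slowly varying metrics

Define

$$\nu=\min\Big\{\frac\theta\kappa,\,1-\frac\theta2\Big\},\qquad T_k=\sum_{j<k,\ t_j\text{ odd}}t_j.$$

Parity matters because an epoch of even length can return an error component unchanged, which hides it from the secant pair. For example, take $A=\mathrm{Diag}(1,2/\theta)$, $U_0=\theta\mathbb I$ and all $t_k$ even. Then $U_k\equiv\theta\mathbb I$, and the second error component never changes.

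As in [4, 6, 11], we control the components belonging to large eigenvalues by those belonging to small ones. As in [1], we group the spectrum into bands. The new ingredient is a Lyapunov function that is equivalent to the error norm and Lipschitz in the metric. Changes of metric can then be charged multiplicatively, in the manner of [3].

**Lemma 3.1.** *Let $\theta\in(0,2)$, $\kappa\ge1$ and $m\geq1$. For $k\ge0$, let $t_k\in\{1,\ldots,m\}$ and $\alpha_k>0$, and let $M_k,B_k$ be symmetric matrices with $M_kB_k=B_kM_k$ and*

$$\kappa^{-2}\mathbb I\preceq B_k\preceq\mathbb I,\qquad(\theta/\kappa)\mathbb I\preceq M_k\preceq\alpha_kB_k\preceq\theta\kappa\mathbb I.\tag{6}$$

*Let $z_{k+1}=(\mathbb I-M_k)^{t_k}z_k$, and suppose that $h_k=z_k-z_{k-1}$ satisfies*

$$\|h_k\|^2\le\theta\,h_k^T(\alpha_kB_k)^{-1}h_k,\qquad k\ge1.\tag{7}$$

*Put $S_k=\sum_{j=1}^k\|B_j-B_{j-1}\|$. Then there is $C=C(\kappa,\theta,m)$ such that*

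$$\|z_k\|\le Ce^{CS_k}(1-\nu/2)^{T_k}\|z_0\|,\qquad\sum_{j=1}^k\|h_j\|\le Ce^{CS_k}\|z_0\|.\tag{8}$$

*Proof.* All implied constants depend only on $\kappa,\theta,m$. Define $r>1$ by $\theta r^3=1+\theta/2$, and put $\lambda_j=\kappa^{-2}r^{j-1}$. Choose $J$ so that the bands $(\lambda_j,r^2\lambda_j)$, $0\le j\le J$, cover $[\kappa^{-2},1]$. Take smooth functions $\psi_j:\mathbb R\to[0,1]$, compactly supported in these bands, whose sum is $1$ on $[\kappa^{-2},1]$. For symmetric $B,B'$, Fourier inversion and the bound $\|e^{ixB}-e^{ixB'}\|\le|x|\,\|B-B'\|$ give

$$\|\psi_j(B)-\psi_j(B')\|=O(\|B-B'\|).\tag{9}$$

Put $\Gamma=\max\{1,\theta\kappa\}^m(1-\nu)^{-m}$ and $C_1=\sqrt{\kappa r/(r-1)}$. Fix $\epsilon\in(0,1/2]$ so small that

$$(1-\nu)^t+8C_1\Gamma\epsilon/\nu\le(1-\nu/2)^t,\qquad t=1,\ldots,m.\tag{10}$$

Call band $j$ *safe at $k$* if $\alpha_k\lambda_j\le\theta r$. Set $\gamma_{k,j}=1$ in that case and $\gamma_{k,j}=\Gamma$ otherwise. Define

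$$V_k=\sum_{j=0}^J\epsilon^j\gamma_{k,j}\|\psi_j(B_k)z_k\|.$$

Then $\epsilon^J\|z_k\|\le V_k\le2\Gamma\|z_k\|$.

Fix $k$, and write $t=t_k$, $h=h_{k+1}$, $\tau=\|B_{k+1}-B_k\|$ and

$$x_j=\|\psi_j(B_k)z_k\|,\qquad x_j'=\|\psi_j(B_k)z_{k+1}\|,\qquad\eta_j=\|\psi_j(B_k)h\|.$$

We work in a common eigenbasis of $M_k$ and $B_k$. On a band that is safe at $k$, the eigenvalues $\lambda$ of $M_k$ lie in $[\theta/\kappa,1+\theta/2]$, so $|1-\lambda|\le1-\nu$. On every band, $|1-\lambda|^t\le\Gamma(1-\nu)^m$. Hence $\|z_{k+1}\|$ and $\|h\|$ are $O(V_k)$, and for all $j$,

$$x_j'\le(1-\nu)^t\gamma_{k,j}x_j,\qquad\eta_j\le2\gamma_{k,j}x_j.\tag{11}$$

If band $j$ is safe at $k$, or if $t$ is odd, then $1-(1-\lambda)^t\ge\nu$ on the band, so $\nu x_j\le\eta_j$. Let $\iota=1$ for even $t$ and $\iota=0$ for odd $t$. Since $x_j'\le x_j+\eta_j$, in all cases

$$\Gamma x_j'\le\iota\,\gamma_{k,j}x_j+(2\Gamma/\nu)\eta_j.\tag{12}$$

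The bands that are safe at $k+1$ are those with $j\le l$, for some $l\in\{-1,\ldots,J\}$. Put $X=\sum_{j\le l}\epsilon^j\gamma_{k,j}x_j$. Let $\Pi$ be the spectral projector of $\alpha_{k+1}B_{k+1}$ for the interval $(0,\theta r]$. By (6) and (7),

$$\|h\|^2\le\kappa\|\Pi h\|^2+\|h\|^2/r,$$

so $\|h\|\le C_1\|\Pi h\|$. As $\Pi\psi_j(B_{k+1})=0$ for $j>l$, we obtain

$$\epsilon^l\|h\|\le C_1\sum_{j\le l}\epsilon^j\|\psi_j(B_{k+1})h\|\le2C_1X+O(\tau V_k),\tag{13}$$

where the last step uses (9) and (11). Consequently,

$$\begin{aligned}V_{k+1}&\le\sum_{j\le l}\epsilon^jx_j'+\sum_{j>l}\epsilon^j\Gamma x_j'+O(\tau V_k)\\&\le(1-\nu)^tX+\iota(V_k-X)+\frac{4\Gamma}\nu\epsilon^{l+1}\|h\|+O(\tau V_k)\\&\le(1-\nu/2)^tX+\iota(V_k-X)+O(\tau V_k).\end{aligned}\tag{14}$$

Here the first inequality uses (9), the second uses (11), (12) and $\eta_j\le\|h\|$, and the third uses (10) and (13).

Since $0\le X\le V_k$, inequality (14) gives $V_{k+1}\le(1+O(\tau))(1-\nu/2)^{(1-\iota)t}V_k$. Iterating proves the first bound in (8). By (14) and (13), we also have

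$$V_{k+1}\le V_k-\frac\nu2X+O(\tau V_k)\le e^{C_2\tau}V_k-\frac{\nu\epsilon^J}{4C_1}\|h\|$$

for a constant $C_2$. Dividing by $e^{C_2S_{k+1}}$ and summing over $k$ proves the second bound. □

Let $u_k^{\max}$ be the largest entry of $U_k$. Define the *shape* of the metric and its total variation by

$$D_k=U_k/u_k^{\max},\qquad\Delta_k=\sum_{j=1}^k\|D_j-D_{j-1}\|.$$

Changes of scale, which are large for BB methods, do not contribute to $\Delta_k$.

**Theorem 3.2.** *Under Assumptions 1 and 2, there is $C=C(\kappa,m,b)$ such that, for all admissible metrics and all epoch lengths in $\{1,\ldots,m\}$,*

$$\|\tilde w_k-w_*\|_A\le Ce^{C\Delta_k}(1-\nu/2)^{T_k}\|\tilde w_0-w_*\|_A,$$

$$\sum_{j=1}^k\|s_j\|_A\le Ce^{C\Delta_k}\|\tilde w_0-w_*\|_A.$$

*If $A$ is diagonal, both bounds hold with $\Delta_k$ replaced by $0$.*

*Proof.* Apply Lemma 3.1 with

$$z_k=A^{1/2}(\tilde w_k-w_*),\quad M_k=A^{1/2}U_kA^{1/2},\quad\alpha_k=Lu_k^{\max},\quad B_k=A^{1/2}D_kA^{1/2}/L.$$

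Then $M_k=\alpha_kB_k$ and $S_k\le\Delta_k$, and (5) implies (6). Admissibility gives

$$h_k^T(\alpha_kB_k)^{-1}h_k\ge\|s_k\|^2/u_k^{\max}\ge s_k^Ty_k/\theta=\|h_k\|^2/\theta,$$

which is (7). If $A$ is diagonal, take $B_k=A/L$ instead. This matrix commutes with $M_k$, conditions (6) and (7) still hold, and $S_k=0$. □

Apart from its last assertion, this proof does not need diagonal metrics. It applies to any $\theta\in(0,2)$ and any symmetric $U_k$ satisfying (5) and $s_k^Ty_k\le\theta s_k^TU_k^{-1}s_k$, with $u_k^{\max}=\|U_k\|$. The case $m=\theta=1$ covers the ordinary BB method with a varying preconditioner.

### 3.2. Local and global convergence of VM-SVRG

Li and Yuan [8, Proposition 3.4] observed that, with a fixed weight, small secant pairs produce only quadratically small corrections before clipping. The clipping itself can still change the shape substantially. The next lemma shows that these changes telescope.

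**Lemma 3.3.** *Under Assumptions 1 and 2, the metrics (3) satisfy*

$$\Delta_k\le\log\kappa+\frac{12\kappa}\theta\sum_{j=1}^k\frac{\|y_j\|^2}{\omega_j},\tag{15}$$

*where terms with $s_j=0$ are omitted.*

*Proof.* For a vector $x$, let $\operatorname{osc}x=\max_ix^{(i)}-\min_ix^{(i)}$. Put $\chi_k=\operatorname{osc}\log u_k$, with logarithms taken entrywise. Suppose $s_k\ne0$, and let $\bar u^{(i)}=\pi_k(u_{k-1}^{(i)})$. By (3), (5) and $\|s_k\|\le\|y_k\|/\mu$,

$$|u_k^{(i)}-\bar u^{(i)}|\le\frac{|y_k^{(i)}|\,|s_k^{(i)}-u_{k-1}^{(i)}y_k^{(i)}|}{(y_k^{(i)})^2+\omega_k}\le\frac{3\|y_k\|^2}{\mu\omega_k}.$$

Both $u_k^{(i)}$ and $\bar u^{(i)}$ are at least $\theta/L$. Their logarithms therefore differ by at most $\varepsilon_k=3\kappa\|y_k\|^2/(\theta\omega_k)$.

The functions $\log\pi_k(u)$ and $\log u-\log\pi_k(u)$ are both nondecreasing. Hence

$$\operatorname{osc}(\log u_{k-1}-\log\bar u)=\chi_{k-1}-\operatorname{osc}\log\bar u\le\chi_{k-1}-\chi_k+2\varepsilon_k.$$

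The number $\log(u_k^{\max}/u_{k-1}^{\max})$ lies between the extreme entries of $\log u_k-\log u_{k-1}$, and the entries of $D_k$ and $D_{k-1}$ are at most $1$. It follows that

$$\|D_k-D_{k-1}\|\le\operatorname{osc}(\log u_k-\log u_{k-1})\le\chi_{k-1}-\chi_k+4\varepsilon_k.$$

Summing, with $\chi_0\le\log\kappa$ and $\chi_k\geq0$, gives (15). □

For $t$ uniform on $\{1,\ldots,m\}$, put

$$\rho=\mathbb E\big[(1-\nu/2)^{2t\mathbf 1_{\{t\text{ odd}\}}}\big]<1.$$

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and draw $t_k$ as in Algorithm 1. There are $C,\epsilon_0>0$, depending only on $\kappa,m,b$, such that*

$$\mathbb E[F(\tilde w_k)-F(w_*)]\le C\rho^k\big(F(\tilde w_0)-F(w_*)\big)\tag{16}$$

*in each of the following cases.*

*(i) The metrics are admissible, and either $A$ is diagonal or every $U_k$ is a multiple of $\mathbb I$.*

*(ii) The metrics follow (3) with $\omega_k\equiv\omega$, and $\|\nabla F(\tilde w_0)\|^2\le\epsilon_0\omega$.*

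*Moreover, suppose the metrics follow (3) with $\omega_k\ge\beta_k\|y_k\|^2$ for a fixed positive sequence $\beta_k\to\infty$. Then (16) holds for every $\tilde w_0$ with any $\rho'\in(\rho,1)$ in place of $\rho$, where $C$ also depends on $\rho'$ and $\{\beta_k\}$. In all these cases, $\tilde w_k\to w_*$ almost surely.*

*Proof.* We have $F(w)-F(w_*)=\frac12\|w-w_*\|_A^2$ and $\mathbb E[(1-\nu/2)^{2T_k}]=\rho^k$. Case (i) therefore follows directly from Theorem 3.2.

In case (ii), it suffices to show that $\Delta_k\le\log\kappa+1$ on every path. Suppose this holds at $k-1$. Then $\Delta_k\le\log\kappa+2$, and Theorem 3.2 gives

$$\sum_{j=1}^k\|y_j\|^2\le L\Big(\sum_{j=1}^k\|s_j\|_A\Big)^2\le C_3L\|\tilde w_0-w_*\|_A^2\le C_3\kappa\epsilon_0\omega,$$

with $C_3=C_3(\kappa,m,b)$. For $\epsilon_0=\theta/(12C_3\kappa^2)$, inequality (15) closes the induction.

For the growing weights, (15) gives the deterministic bound $\Delta_k\le\log\kappa+(12\kappa/\theta)\sum_{j\le k}1/\beta_j=o(k)$. Theorem 3.2 then yields the claim.

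Finally, the expected gaps are summable in each case, which implies almost sure convergence. □

## 4. Divergence analysis

We now show that the restriction on the starting point in Theorem 3.4(ii) cannot be removed. With a scalar stepsize, an unstable epoch amplifies the error along an eigenvector of $A$, and later short steps remove that error. With a diagonal metric, the amplified direction has a component along the slow eigenvector of $A$, which the short steps leave behind. We construct orbits on which this happens repeatedly.

Fix an integer $b\ge1$ and numbers $\sigma,\bar\omega>0$, and suppose that

$$0<\omega_k\le\bar\omega(1+\|y_k\|^2).\tag{17}$$

Put $c=2b$ and $\kappa=(1+\sigma)m/b$, so that $m\theta=c$ and $\theta\kappa=2(1+\sigma)$. Throughout this section $m$ is sufficiently large and asymptotic notation refers to $m\to\infty$. Implied constants depend only on $b,\sigma,\bar\omega$.

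Fix $H\ge1$ large enough that

$$\Lambda=\frac{2(1+\sigma)H^2}{1+H^2}>2,$$

and put $\delta_0=\max\{5H,\ 2(1+\sigma)(1+2\bar\omega)\}$. For a number $\delta$ to be chosen with

$$\delta_0\le\delta\sqrt\kappa\le2e^c\delta_0,\tag{18}$$

let $f_i(w)=\frac12w^TAw$ for all $i$, where

$$A=\phi_1\phi_1^T+\kappa\phi_2\phi_2^T,\qquad\phi_1=\frac{(1,\delta)^T}{\sqrt{1+\delta^2}},\qquad\phi_2=\frac{(-\delta,1)^T}{\sqrt{1+\delta^2}}.$$

Describe a point $w$ by $Aw=p\phi_1+q\phi_2$, and put $\zeta=q/p$. Then $F(w)=\frac12(p^2+q^2/\kappa)$. Write $p_k,q_k,\zeta_k$ for the values at $\tilde w_k$, and set

$$r_k=\kappa\,\frac{p_k-p_{k-1}}{q_k-q_{k-1}}.$$

When $q_k\ne q_{k-1}$, there is a number $\lambda\ne0$ with

$$s_k=\lambda(r_k-\delta,\ 1+\delta r_k)^T,\qquad y_k=\lambda(r_k-\kappa\delta,\ \kappa+\delta r_k)^T.\tag{19}$$

The endpoints (2) are then $\underline\alpha(r_k)$ and $\overline\alpha(r_k)$, where

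$$\underline\alpha(r)=\theta\sqrt{\frac{1+r^2}{\kappa^2+r^2}},\qquad\overline\alpha(r)=\theta\frac{1+r^2}{\kappa+r^2}.\tag{20}$$

We say that a diagonal matrix $U$ *matches* $r$ in either of two cases:

- $|r|<\kappa^{-1/4}$ and $\underline\alpha(r)\mathbb I\preceq U\preceq\overline\alpha(r)\mathbb I$;
- $r\ge\kappa^{-1/4}$ and $U=\mathrm{Diag}(\underline\alpha(r),\overline\alpha(r))$.

### 4.1. A model recursion and estimates for one epoch

Between two unstable epochs, the pair $(\zeta_k,r_k)$ will follow the model

$$\hat\zeta_{j+1}=\hat\zeta_je^{-c(1+\hat r_j^2)},\qquad\hat r_{j+1}=\frac{\Psi(\hat r_j)}{\hat\zeta_j},\qquad\Psi(r)=\frac{c\sqrt{1+r^2}}{1-e^{-c(1+r^2)}},\tag{21}$$

started from $\hat\zeta_0=\kappa/\delta$ and $\hat r_0=0$.

With $x=c(1+r^2)\ge2$, we have

$$\frac{d\log\Psi}{dx}=\frac1{2x}-\frac1{e^x-1}\in(0,1/4).$$

Thus $\log\Psi$ is an increasing Lipschitz function of $r^2$. Also, $c\sqrt{1+r^2}\le\Psi(r)\le2c\sqrt{1+r^2}$.

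**Lemma 4.1.** *There are $\delta$ satisfying (18) and an integer $N=O(\log\kappa)$ such that $\hat r_N=2H\sqrt\kappa$. The sequence $\hat r_j$ is increasing, $N\to\infty$, and for every fixed $C>0$,*

$$\hat r_{N-1}\to\infty,\qquad\hat r_{N-1}=\kappa^{o(1)},\qquad\prod_{j<N}(1+C\hat r_j^2)=\kappa^{o(1)}.\tag{22}$$

*Proof.* For $j\ge1$, recursion (21) gives

$$\frac{\hat r_{j+1}}{\hat r_j}=\frac{\Psi(\hat r_j)}{\Psi(\hat r_{j-1})}e^{c(1+\hat r_{j-1}^2)}.$$

By induction, for any $\hat\zeta_0>0$ the sequence $\hat r_j$ increases and

$$e^{c(1+\hat r_{j-1}^2)}\le\frac{\hat r_{j+1}}{\hat r_j}\le2(1+\hat r_j)e^{c(1+\hat r_{j-1}^2)}.\tag{23}$$

Put $Z=\kappa^{3/2}/(2e^c\delta_0)$. Condition (18) means that $\hat\zeta_0\in[Z,2e^cZ]$. Denote the orbits starting from $Z$ and from $2e^cZ$ by superscripts $-$ and $+$, respectively. Let $N$ be the first index with $\hat r_N^-\ge2H\sqrt\kappa$. Since $\hat r_1^-=\Psi(0)/Z$, inequality (23) gives $2\le N=O(\log\kappa)$.

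Direct substitution shows that $\hat\zeta_2^+/\hat\zeta_1^-\to2$ and $\hat r_2^+/\hat r_1^-\to1/2$. The map (21) preserves the relation of having a larger $\zeta$ and a smaller $r\geq 0$. Therefore $\hat r_N^+\le\hat r_{N-1}^-<2H\sqrt\kappa$. The intermediate value theorem supplies the required $\delta$.

For this $\delta$ we have $\hat r_1\to0$ and $\hat r_N\to\infty$. The upper bound in (23) then shows that $N\to\infty$ and that $\hat r_{N-i}\to\infty$ for each fixed $i$. The lower bound at $j=N-1$ gives $\hat r_{N-2}^2=O(\log\kappa)$. At $j=N-3$ it gives $\hat r_{N-3}=o(\hat r_{N-2})$, so $\hat r_{N-3}^2=o(\log\kappa)$. The upper bound at $j=N-2$ now yields $\hat r_{N-1}=\kappa^{o(1)}$.

It remains to bound the product. By geometric growth, the factors with $\hat r_j\le1$ have a bounded product. There are $O(\log\log\kappa)$ other factors with $j\le N-2$, each of size $O(\log\kappa)$. The last factor is $\kappa^{o(1)}$. This proves (22). □

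From now on, $\delta$ and $N$ are those of Lemma 4.1.

**Lemma 4.2.** *Suppose that $q_k\neq q_{k-1}$, $0<r_k\le3H\sqrt\kappa$, $\|y_k\|\ge1$ and $u_{k-1}^{(1)}\le\kappa^{-9/5}$. Then the metric $U_k$ given by (3) matches $r_k$.*

*Proof.* Only the case $r=r_k\ge\kappa^{-1/4}$ needs proof. By (17) and (19), $\omega_k\le2\bar\omega\|y_k\|^2$ and $\|y_k\|^2\le2\lambda^2\kappa^2$. Since $r-\delta\ge r/2$ and $\kappa\delta-r\ge2\sqrt\kappa$,

$$s_k^{(1)}y_k^{(1)}+\omega_ku_{k-1}^{(1)}\le\lambda^2\big(-\kappa^{1/4}+4\bar\omega\kappa^{1/5}\big)<0.$$

So the first entry is clipped to the lower endpoint. For the second entry,

$$\hat u_k^{(2)}\ge\frac{1+\delta r}{2(1+2\bar\omega)\kappa}\ge\frac{2(1+\sigma)}\kappa\Big(\frac1\kappa+\frac r{2\sqrt\kappa}\Big)\ge\overline\alpha(r),$$

where the middle inequality uses the choice of $\delta_0$ and the last uses $\kappa+r^2\ge2r\sqrt\kappa$. □

In the next two lemmas we take $m$ gradient steps with a fixed metric $U=\mathrm{Diag}(u_1,u_2)$ from a point with $p\ne0$. Primes denote the resulting values, and $r'=\kappa(p'-p)/(q'-q)$. By linearity, we may take $p=1$ in the proofs.

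**Lemma 4.3.** *Suppose that $U$ matches $r$, where $|r|\le\kappa^{1/100}$, $\zeta\ge6\delta$ and $r^2\zeta\le5\kappa\delta$. Then $|q'-q|\ge|q|/2$ and*

$$\begin{aligned}p'&=p\big(1+O(\kappa^{-9/10})\big),\\ \zeta'&=\zeta e^{-c(1+r^2)}\big(1+O(\kappa^{-2/5})\big)+O(\delta),\\ r'&=\frac{\Psi(r)}\zeta\Big(1+O\big(\kappa^{-2/5}+\delta r^2\zeta+\delta/\zeta\big)\Big).\end{aligned}\tag{24}$$

*If $r\ge1$, then also $\zeta'+\delta\ge\delta\kappa^{-1/50}$.*

*Proof.* By (20), we have $|u_2-u_1|\le\theta r^2/\kappa$, $u_1\le2u_2$, and

$$u_1=\frac\theta\kappa\sqrt{1+r^2}\big(1+O(\kappa^{-1/2})\big),\qquad u_2=\frac\theta\kappa(1+r^2)\big(1+O(\kappa^{-1/2})\big).$$

The inner iterates satisfy

$$p(t+1)=(1-g_1)p(t)-\gamma q(t),\qquad q(t+1)=(1-g_2)q(t)-\kappa\gamma p(t),\tag{25}$$

where

$$g_1=\frac{u_1+\delta^2u_2}{1+\delta^2},\qquad g_2=\kappa\frac{u_2+\delta^2u_1}{1+\delta^2},\qquad\gamma=\frac{\delta(u_2-u_1)}{1+\delta^2}.$$

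It follows that

$$mg_1=\frac c\kappa\sqrt{1+r^2}\big(1+O(\kappa^{-1/2})\big),\qquad mg_2=c(1+r^2)\big(1+O(\kappa^{-1/2})\big).$$

Moreover, $0<g_2<1$ and $\kappa|\gamma|/g_2\le\delta|1-u_1/u_2|\le\delta$.

As long as $0\le p(\cdot)\le2$, summing the second recursion in (25) gives

$$|q(t)-(1-g_2)^t\zeta|\le2\delta.\tag{26}$$

Then $|q(t)|\le2\zeta$ and $|\gamma q(t)|=O(g_1\delta r^2\zeta)$. This is $O(g_1)$, because $\delta r^2\zeta\le5\kappa\delta^2=O(1)$. Each step thus changes $p(t)$ by $O(g_1)$. Since $mg_1=O(\kappa^{-99/100})$, induction shows that (26) and $p(t)=1+O(\kappa^{-9/10})$ hold for all $t\le m$.

Summing the first recursion in (25) gives

$$1-p'=mg_1\big(1+O(\kappa^{-9/10}+\delta r^2\zeta)\big).$$

In addition,

$$(1-g_2)^m=e^{-mg_2+O(mg_2^2)}=e^{-c(1+r^2)}\big(1+O(\kappa^{-2/5})\big).$$

Together with (26), $c\ge2$ and $\zeta\ge6\delta$, these estimates give $\zeta-q'\ge\zeta/2$ and (24).

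Finally, let $r\ge1$. Then $\gamma\ge0$ and $u_1/u_2\ge\frac12\kappa^{-1/100}$. The second recursion in (25) gives

$$q'\ge-\frac{\kappa\gamma}{g_2}\max_tp(t)\ge-\delta\Big(1-\frac{u_1}{u_2}\Big)\big(1+O(\kappa^{-9/10})\big).$$

Dividing by $p'$ proves the last assertion. □

**Lemma 4.4.** *Suppose that $U$ matches $r\in[H\sqrt\kappa,3H\sqrt\kappa]$ and that $\delta\kappa^{-1/50}\le\zeta+\delta\le1$. Then $q'\ne q$ and*

$$|p'|\ge(\Lambda/2)^{m/2}|p|,\qquad\zeta'=\frac\kappa\delta\big(1+O(\kappa^{-1/2})\big),\qquad|r'|\le2\delta.$$

*Proof.* By (20), $u_1=O(\kappa^{-3/2})$ and $\Lambda\le\kappa u_2\le2(1+\sigma)$. The entries of $A$ satisfy $A_{11}=O(1)$, $A_{12}=O(\sqrt\kappa)$ and $A_{22}=\kappa+O(1)$.

The matrix $UA$ has positive eigenvalues $\lambda_\pm$ and $A$-orthogonal eigenvectors. Its trace is at least $\Lambda-o(1)$, and its determinant is $u_1u_2\kappa=o(1)$. Hence $0<\lambda_-<1$ and $\lambda_+-1\ge\Lambda/2$. An eigenvector for $\lambda_+$ is

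$$\xi=(\xi_1,1)^T,\qquad\xi_1=\frac{u_1A_{12}}{\lambda_+-u_1A_{11}}=O(1/\kappa).$$

Write the starting point as $w=a\xi+w_-$, with $w_-$ in the eigenspace of $\lambda_-$. Then

$$a=\frac{\xi^TAw}{\xi^TA\xi}=\frac{\delta+\zeta+\xi_1(1-\delta\zeta)}{\sqrt{1+\delta^2}\,\xi^TA\xi}\ge\kappa^{-2},$$

because $\delta+\zeta\ge\kappa^{-13/25}$ and $\xi^TA\xi\le2\kappa$. Both $\|w\|$ and $\|w_-\|$ are at most $\|w\|_A\le2$. With $a'=(1-\lambda_+)^ma$, we obtain

$$w'=a'\xi+O(1),\qquad w'-w=a'\xi+O(1),\qquad|a'|\ge\kappa^{-2}(\Lambda/2)^m.$$

Now $p'=\phi_1^Tw'$ and $q'=\kappa\phi_2^Tw'$, while $\phi_1^T\xi=\delta(1+O(\kappa^{-1/2}))$ and $\phi_2^T\xi=1+O(1/\kappa)$. Therefore $p'$ and $p'-p$ both have the form $a'\delta(1+O(\kappa^{-1/2}))$. Likewise, $q'$ and $q'-q$ both have the form $a'\kappa(1+O(1/\kappa))$. All the assertions follow. □

### 4.2. Divergence beyond the threshold

**Theorem 4.5.** *Fix an integer $b\ge1$ and numbers $\sigma,\bar\omega>0$. There is $c_0>0$ such that, for all sufficiently large $m$, there exist a symmetric $2\times2$ matrix $A$ with eigenvalues $1$ and $L=(1+\sigma)m/b$, and a nonempty open set $\mathcal W\subset\mathbb R^2$, with the following property.*

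*Take $f_i(w)=\frac12w^TAw$, $R\equiv0$, $U_0=(\theta/L)\mathbb I$, $\tilde w_0\in\mathcal W$, and any weights satisfying (17). If $t_k\equiv m$, then for all large $k$,*

$$F(\tilde w_k)-F(w_*)\ge\exp\Big(\frac{c_0mk}{\log m}\Big).$$

*With the random lengths of Algorithm 1, the same lower bound holds for $\mathbb E[F(\tilde w_k)-F(w_*)]$.*

*Proof.* Take the matrix $A$ constructed above, and define

$$\mathcal W=\big\{w:\ |p|>\kappa,\ \zeta>0,\ |\log(\zeta\delta/\kappa)|<\kappa^{-2/5}\big\}.$$

First let $t_k\equiv m$, and put $r_0=0$. Call $k$ a *return* if $\tilde w_k\in\mathcal W$, $|r_k|\le2\delta$ and $U_k$ matches $r_k$. The index $0$ is a return. We claim that if $k$ is a return, then so is $k+N+1$, and

$$|p_{k+j}|\ge\tfrac12|p_k|\quad(0\le j\le N),\qquad|p_{k+N+1}|\ge\tfrac12(\Lambda/2)^{m/2}|p_k|.\tag{27}$$

To prove this, relabel the given return as $0$.

Since $\hat\zeta_j=\Psi(\hat r_j)/\hat r_{j+1}$, Lemma 4.1 implies

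$$\begin{gathered}\hat r_j^2\hat\zeta_j\le\kappa^{o(1)}\quad(j\le N-1),\qquad1/\hat\zeta_j\le\kappa^{o(1)}\quad(j\le N-2),\\ \hat\zeta_{N-1}=o(1),\qquad\delta/\hat\zeta_{N-1}=O(1/\hat r_{N-1})=o(1),\end{gathered}\tag{28}$$

uniformly in $j$.

At the return, $r_0^2\zeta_0\le5\kappa\delta$, so Lemma 4.3 applies. It gives $r_1=O(\delta/\kappa)$ and

$$E_1:=|\log(\zeta_1/\hat\zeta_1)|=O(\kappa^{-2/5}).$$

In particular, $U_1$ matches $r_1$ and $r_1^2\zeta_1\le1$. For $j\ge2$, put

$$E_j=\max\big\{|\log(\zeta_j/\hat\zeta_j)|,\ |\log(r_j/\hat r_j)|\big\}.$$

We show by induction, for $1\le j\le N-2$, that $E_j$ is defined, $E_j\le\kappa^{-1/5}$, and $U_j$ matches $r_j$. Suppose this holds up to $j$. By (22) and (28), Lemma 4.3 applies at $j$, with $\delta r_j^2\zeta_j+\delta/\zeta_j\le\kappa^{-1/2+o(1)}$. We also have $|r_j^2-\hat r_j^2|\le3\hat r_j^2E_j+1/\kappa$, where the last term covers $j=1$. Compare (24) with (21), using that $\log\Psi$ is Lipschitz in $r^2$. This shows that $r_{j+1}$ and $\zeta_{j+1}$ are positive and that, for a constant $C$,

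$$\begin{aligned}|\log(r_{j+1}/\hat r_{j+1})|&\le(1+C\hat r_j^2)E_j+C\kappa^{-2/5},\\ |\log(\zeta_{j+1}/\hat\zeta_{j+1})|&\le(1+C\hat r_j^2)E_j+C\kappa^{-2/5}+C\delta/\hat\zeta_{j+1}.\end{aligned}\tag{29}$$

For $j\le N-3$, the last term is $o(\kappa^{-2/5})$ by (28). Iterating (29) and using (22) then gives

$$E_{j+1}\le O(N\kappa^{-2/5})\prod_{i<N}(1+C\hat r_i^2)\le\kappa^{-2/5+o(1)}\le\kappa^{-1/5}.$$

Next, each epoch so far has multiplied $p$ by $1+O(\kappa^{-9/10})$. As $N=O(\log\kappa)$, we have $|p_j|\ge|p_0|/2$. Consequently,

$$\|y_{j+1}\|\ge|p_j|\zeta_j/2\ge\kappa\delta\ge1,\qquad u_j^{(1)}=O(\kappa^{-2+1/100}).\tag{30}$$

By Lemma 4.2, $U_{j+1}$ matches $r_{j+1}$. This completes the induction.

At $j=N-2$, estimates (28) and (29) give $r_{N-1}/\hat r_{N-1}\to1$ and $\zeta_{N-1}/\hat\zeta_{N-1}\to1$. By (30) and Lemma 4.2, $U_{N-1}$ matches $r_{N-1}$. In view of (22) and (28), we may apply Lemma 4.3 once more. Since $r_{N-1}\to\infty$ and $\Psi(r)/(cr)\to1$ as $r\to\infty$, it yields

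$$r_N=2H\sqrt\kappa\,(1+o(1)),\qquad\delta\kappa^{-1/50}\le\zeta_N+\delta\le1,\qquad|p_N|\ge|p_0|/2.$$

Estimate (30) also holds at $j=N-1$, so $U_N$ matches $r_N$.

Lemma 4.4 now gives (27), $\tilde w_{N+1}\in\mathcal W$ and $|r_{N+1}|\le2\delta$. Since $2\delta<\kappa^{-1/4}$, the metric $U_{N+1}$ matches $r_{N+1}$. Thus $N+1$ is a return. All the estimates are uniform over returns, so the claim is proved.

Iterating (27), we find

$$F(\tilde w_k)\ge\frac12p_k^2\ge\frac{\kappa^2}8\Big(\frac14(\Lambda/2)^m\Big)^{\lfloor k/(N+1)\rfloor}.$$

Since $N=O(\log m)$, there is $c_0>0$ such that the right-hand side is at least $\exp(2c_0mk/\log m)$ for all $k>N$. This proves the first assertion, as $F(w_*)=0$.

For random lengths, the event $t_0=\cdots=t_{k-1}=m$ has probability $m^{-k}$, and $F\ge0$. Hence

$$\mathbb E[F(\tilde w_k)]\ge\exp\Big(\frac{2c_0mk}{\log m}-k\log m\Big)\ge\exp\Big(\frac{c_0mk}{\log m}\Big)$$

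for large $m$ and all $k>N$. □

### 4.3. Comparisons of stability

The two analyses determine exactly which nondecreasing relative weights make the update (3) safe.

**Corollary 4.6.** *Fix $b\ge1$, and let $\omega_k=\beta_k\|y_k\|^2$ for a positive nondecreasing sequence $\{\beta_k\}$. Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E[F(\tilde w_k)]\to F(w_*)$ for all $m$, $A$, $U_0$ and $\tilde w_0$ if and only if $\beta_k\to\infty$.*

*Proof.* Sufficiency follows from Theorem 3.4. If $\beta_k$ is bounded, then (17) holds with $\bar\omega=\sup_k\beta_k$, and Theorem 4.5 applies. □

For example, $\omega_k=\sqrt k\,\|y_k\|^2$ is safe. It needs no extra gradients and no knowledge of $\mu$ or $L$. Table 1 collects the results.

**Table 1.** Convergence in expectation under Assumptions 1 and 2.

| Metric | $\kappa<m/b$ | $\kappa=(1+\sigma)m/b$, $m$ large |
|---|---|---|
| Any admissible scalar stepsize | global | global |
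| (3) with constant $\omega$ | global | local, but can diverge |
| (3) with $\omega_k=\beta\lVert y_k\rVert^2$ | global | can diverge |
| (3) with $\omega_k=\beta_k\lVert y_k\rVert^2$, $\beta_k\to\infty$ | global | global |

Consider finally the extra projection of the endpoints (2) onto a fixed interval $[\underline\alpha,\overline\alpha]$. If $0<\underline\alpha\le\overline\alpha<2/L$, every inner step with an updated metric is a contraction. In Theorem 4.5, all endpoints lie in $[\theta/L,\,2(1+\sigma)/L]$, so projecting onto any interval containing this one changes nothing. Hence $2/L$ is the critical value of the cap. It is also the value $2/L_\Omega$ chosen for the nonconvex experiments in [17].

## 5. Conclusion

The BB safeguard interval makes every scalar stepsize stable on strictly convex quadratics, but it does not do the same for a diagonal metric. VM-SVRG converges locally for every condition number. Its global convergence breaks down at the asymptotically sharp threshold $\kappa=m/b$, through repeated changes in the shape of the metric. A growing relative weight on the previous metric slows these changes enough to restore global linear convergence.

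The convergence theorems concern quadratics with exact gradient estimates, and their constants may be very large. The counterexample is asymptotic in $m$. For random epoch lengths it proves divergence in expectation, and we do not claim divergence with positive probability. We have not settled whether the single-step diagonal BB method of [10] can diverge on a quadratic when its line search is removed.
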